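# THE PRICE OF VANISHING INTENSITIES IN POISSON INVERSE PROBLEMS OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax quadratic risk in a linear Poisson inverse problem over a compact convex class is compared with the largest risk in the white noise models whose variance is frozen at an intensity from the class. The intensities may vanish on unknown sets. The white noise risk is always a lower bound, up to the factor 3, but the Poisson rate can be polynomially slower. For $s$-Hölder intensities on a $d$-dimensional cube, at least the fraction $(2s+d)/(2s+2d)$ of the white noise exponent is retained, and no larger fraction can be guaranteed. In the Spektor-Lord-Willis problem, over convex classes of uniformly bounded nonnegative functions, the worst-case price in sample size is the factor $(\log n)^{1/2+o(1)}$.

## 1. INTRODUCTION

Suppose that an element $f$ of a compact convex subset $\mathcal F$ of a separable Hilbert space is to be recovered from a Poisson process with intensity $nKf$ with respect to a measure $\lambda$ on a standard Borel space $Y$. We assume throughout that $\lambda(Y)\le1$, that $K:\mathcal F\to L^1(\lambda)$ is continuous and affine, and that $Kf\ge0$. The minimax risk at size $n$ is
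$$R(n)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2 .$$
An example is the Spektor-Lord-Willis (SLW) problem of recovering the distribution of sphere radii from the chords cut by a linear probe. There $Y=[0,1]$, $d\lambda(y)=y\,dy$, the norm is that of $L^2(\mu)$ with $d\mu(x)=x\,dx$, and
$$(Kf)(y)=2\int_y^1f(x)\,d\mu(x).\tag{1.1}$$

Rates in such problems are commonly predicted from a Gaussian analogue (cf. [11]). For $0\le v\in L^1(\lambda)$, the *white noise model of size $n$ and variance $v$* consists in observing
$$X(A)=n\int_AKf\,d\lambda+\sqrt n\,Z(A),\qquad A\subset Y,$$
where $Z$ is centred Gaussian and $EZ(A)Z(B)=\int_{A\cap B}v\,d\lambda$. Let $W(n,v)$ be its minimax risk over the convex set $\mathcal F_v=\{f\in\mathcal F:\int(Kf)^2/v\,d\lambda<\infty\}$, where $0/0=0$. The variance of Poisson noise equals the unknown intensity, so we take the most pessimistic prediction,
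$$W(n)=\sup_{f_0\in\mathcal F}W(n,Kf_0).$$

The prediction is delicate when intensities vanish. Dudek and Szkutnik [7] studied (1.1) over the ellipsoids
$$\mathcal F_{a,C}=\Big\{\varphi_0+\sum_{\nu\ge1}c_\nu\varphi_\nu:\ \sum_{\nu\ge1}(2\nu+1)^{2a}c_\nu^2\le C^2\Big\},\qquad a>1/2,$$
where $\varphi_\nu(x)=2\sin[(2\nu+1)\pi x^2/2]$. The zero of the intensity at $y=1$ left a logarithmic gap between their bounds. Szkutnik [18] closed it by pairing consecutive singular functions, and confirmed the expected rate $n^{-2a/(2a+3)}$. That argument is tailored to one zero at a known place.

The general theory does not say what other zeros may cost. Asymptotic equivalence with white noise holds for sufficiently smooth intensities that are not too small [15, 4, 16], and fails for small densities [17]. These results concern the Le Cam distance to the square-root model, and nonequivalence does not tell whether minimax rates change. Over convex classes, sharp results without lower bounds on the density or intensity are available for a single linear functional [6, 12].

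In this paper, we prove that always $R(n)\ge W(n)/3$. We then ask by what factor $\Lambda$ the Poisson experiment must be enlarged in order that $R(\Lambda n)\le CW(n)$. The answers are as follows.

- If the intensities span a space of dimension $N$, then $\Lambda=\sqrt N$ suffices. This is sharp up to a factor $\log^2N$ (Theorem 3.2).
- If they form a bounded subset of $C^s([0,1]^d)$, then $\Lambda=n^{d/(2s+d)}\sqrt{\log n}$ suffices, and the power of $n$ is sharp. In particular, for every $s$ there are problems in which the predicted exponent is wrong (Theorem 3.3).
- In the SLW problem with uniformly bounded $f\ge0$, $\Lambda=\sqrt{\log n\log\log n}$ suffices. Classes depending on $n$ show that this is sharp up to a power of $\log\log n$ (Theorem 3.4).

## 2. THE LEMMAS

Both $R$ and $W$ are nonincreasing. Estimators may be projected onto $\mathcal F$, and auxiliary randomization may be removed by Jensen's inequality. The value of $C$ may change from line to line.

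For $f_0\in\mathcal F_v$ and $0<t\le1$, the white noise model of size $n$ over $f_0+t(\mathcal F_v-f_0)\subset\mathcal F_v$ is a rescaled model of size $t^2n$ over $\mathcal F_v$. Its minimax risk is therefore $t^2W(t^2n,v)$. Consequently
$$W(n,Av)=W(n/A,v)\le A\,W(n,v),\qquad A\ge1.\tag{2.1}$$

The first lemma deals with intensities that lie on one side of $v$. It combines the classical Wiener-Itô isomorphisms [10, 13] with the duality behind Barankin's variance bound [1]. Related orderings of channels are studied in [14].

**Lemma 2.1.** *Fix $n$ and $v$.*

(a) *For every bounded white noise estimator there is a Poisson estimator whose risk is no larger at every $f$ with $Kf\le v$.*

(b) *For every bounded Poisson estimator there is a white noise estimator whose risk is no larger at every $f\in\mathcal F_v$ with $Kf\ge v$.*

*Proof.* Working coordinatewise, it suffices to match a real statistic by one with the same mean and no larger second moment. Put $d\nu=nv\,d\lambda$. For $p\in L^2(\nu)$, let $Q_p$ be the law of $X$ with mean measure $p\,d\nu$. If $p\ge0$, let $P_p$ be the Poisson law with that mean measure. With products taken over the observed points, set
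$$L_p=e^{-\int(p-1)d\nu}\prod p(y_i),\qquad M_p=\exp\Big(\int(p-1)\,d(X-\nu)-\tfrac12\int(p-1)^2d\nu\Big).$$
Then $M_p=dQ_p/dQ_1$, and $L_p=dP_p/dP_1$ for $p\ge0$. Moreover,
$$E_{P_1}L_pL_{p'}=\exp\int(p-1)(p'-1)\,d\nu=E_{Q_1}M_pM_{p'}.$$
Both families span dense subspaces, even when $p$ is restricted to bounded functions [10, 13]. Hence $M_p\mapsto L_p$ extends to a unitary map $U:L^2(Q_1)\to L^2(P_1)$.

Let $S=UT$ and $p=Kf/v$. For bounded $u$, put $e_u=e^{-\int up\,d\nu}\prod(1+u(y_i))$ and $m_u=M_{p+pu}/M_p$. Since $L_pe_u=L_{p+pu}$,
$$E_{P_p}Se_u=E_{Q_p}Tm_u.\tag{2.2}$$
The case $u=0$ gives equality of the means. Further,
$$E_{P_p}e_ue_{u'}=\exp\int uu'p\,d\nu,\qquad E_{Q_p}m_um_{u'}=\exp\int uu'p^2d\nu .$$
By the Schur product theorem, entrywise exponentiation preserves the order between positive semidefinite matrices. Thus
$$\Big\|\sum c_jm_{u_j}\Big\|_{L^2(Q_p)}\le\Big\|\sum c_je_{u_j}\Big\|_{L^2(P_p)}$$
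if $p\le1$, and the reverse inequality holds if $p\ge1$.

In case (a), $T$ is given. As $L_p$ is bounded, $S\in L^2(P_p)$. The $e_u$ span a dense subspace of $L^2(P_p)$, so (2.2) gives $\|S\|_{L^2(P_p)}\le\|T\|_{L^2(Q_p)}$.

In case (b), $S$ is given and $T=U^{-1}S$. By (2.2) and the Riesz theorem, there is $T'$ with $\|T'\|_{L^2(Q_p)}\le\|S\|_{L^2(P_p)}$ and $E_{Q_p}(T-T')m_u=0$ for all bounded $u$. Every simple function is of the form $pu$, so uniqueness of Laplace transforms gives $T=T'$ almost surely. ∎

The next lemma says that choosing among $e^m$ candidates costs only a factor of order $m$ in size. It uses affine estimators of linear functionals, as in [6, 12], and a penalized comparison of pairs, as in [2].

**Lemma 2.2.** *Put $\omega^2=7W(n)$. If $\omega=0$, then $\mathcal F$ is a single point. Otherwise, let $t_1,t_2,\dots$ belong to a finite subset of $\mathcal F$, and let $m\ge13$ be odd. There is a Poisson estimator at size $mn$ such that, with an absolute constant $C$,*
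$$E_f\|\hat f-f\|^2\le C\inf_j\big(\|t_j-f\|^2+\omega^2j^{12/m}\big),\qquad f\in\mathcal F .$$

*Proof.* Write $g=Kf$, $g'=Kf'$ and $\Delta=\int(g-g')^2/(g+g')\,d\lambda$. If $n\Delta\le1$, the two white noise laws with variance $(g+g')/2$ have Hellinger affinity $\rho=e^{-n\Delta/4}\ge e^{-1/4}$. The two-point bound gives $W(n)\ge\rho^2\|f-f'\|^2/4\ge\|f-f'\|^2/7$. Shrinking an arbitrary pair towards its midpoint, we obtain
$$\|f-f'\|\le\omega\max(1,\sqrt{n\Delta}).\tag{2.3}$$
This proves the first assertion.

For a unit vector $u$ and a bounded function $\phi$, let
$$\Psi(\phi;f,f')=\langle u,f-f'\rangle-\int\phi(g-g')\,d\lambda+\frac1{n\omega}\int\phi^2(g+g')\,d\lambda .$$
Pointwise minimization and (2.3) give $\inf_\phi\Psi=\langle u,f-f'\rangle-n\omega\Delta/4\le\omega$. The function $\Psi$ is convex in $\phi$, and is affine and continuous on the compact set $\mathcal F^2$. By the minimax theorem [8], some $\phi$ satisfies $\Psi\le2\omega$ for all $f,f'$.

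Taking $f=f'$ shows that $n^{-1}\sum\phi(y_i)$ has variance at most $\omega^2$. Dropping the last term of $\Psi$ shows that its bias for $\langle u,f\rangle$ has oscillation at most $2\omega$. After adding a constant, its mean square error is at most $2\omega^2$. Split the data by thinning into $m$ independent experiments of size $n$. By Chebyshev's inequality, the median of the $m$ estimates errs by more than $x\omega$ with probability at most $2^m(2/x^2)^{m/2}\le(3/x)^m$.

For $i<j$, choose a unit vector $u_{ij}$ with $t_i-t_j=\|t_i-t_j\|u_{ij}$, and let $\ell_{ij}$ be this median for $u=u_{ij}$. Put
$$V=\sup_{i<j}\,j^{-3/m}\,|\ell_{ij}-\langle u_{ij},f\rangle| .$$
Then $P(V>x\omega)\le(3/x)^m\sum_{j\ge2}j^{-2}$, so $EV^4\le C\omega^4$. Define
$$Z_{ij}=-Z_{ji}=\|t_i\|^2-\|t_j\|^2-2\|t_i-t_j\|\ell_{ij},\qquad Z_{ii}=0 .$$
Write $d_i=\|t_i-f\|$, $p_i=\omega^2i^{12/m}$ and $\zeta=4V^4/\omega^2$. For all $i,j$,
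$$|Z_{ij}-(d_i^2-d_j^2)|\le2(d_i+d_j)V\max(i,j)^{3/m}\le\tfrac12(d_i^2+d_j^2)+p_i+p_j+\zeta .$$
Hence the statistic $\Gamma_i=p_i+\sup_j(Z_{ij}-p_j)\ge0$ satisfies, for every $j$,
$$\tfrac12d_i^2-\tfrac32d_j^2-2p_j-\zeta\le\Gamma_i\le\tfrac32d_i^2+2p_i+\zeta .$$
Take $\hat f=t_i$ for the first $i$ with $\Gamma_i\le\inf_k\Gamma_k+\omega^2$. Then $\|\hat f-f\|^2\le6d_j^2+8p_j+4\zeta+2\omega^2$ for every $j$. ∎

In general, no moderate multiple of one intensity from the class dominates all the others, so Lemma 2.1(a) cannot be applied to the whole class. It is enough, however, to guess an approximately dominating intensity with exponentially small probability. This is the main step of the paper.

**Proposition 2.3.** *Let $\Lambda\ge1$. Suppose that a countably supported probability measure $\Pi$ on $\mathcal F$ satisfies*
$$\Pi\{\tilde f:\ Kf\le\Lambda K\tilde f+\Lambda/n\}\ge e^{-\Lambda}\quad\text{for every }f\in\mathcal F.\tag{2.4}$$
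*Then $R(\Lambda n/A)\le CA\,W(n)$ for all $A\ge1$, with an absolute constant $C$.*

*Proof.* Condition (2.4) persists when $n$ decreases. By (2.1), it thus suffices to prove that $R(19\Lambda n)\le CW(n)$. We may assume that $W(n)>0$.

We first find a log-optimal element $f_1\in\mathcal F$ (cf. [5, Chapter 16]), that is, one for which
$$\int\frac{Kf}{Kf_1}\,d\lambda\le1,\qquad f\in\mathcal F.\tag{2.5}$$
Let $f^\varepsilon$ maximize $\int\log(Kf+\varepsilon)\,d\lambda$. Differentiation in the direction of $f$ gives $\int(Kf+\varepsilon)/(Kf^\varepsilon+\varepsilon)\,d\lambda\le1$. Along some sequence $\varepsilon\to0$, we have $f^\varepsilon\to f_1$ and $Kf^\varepsilon\to Kf_1$ almost everywhere. Fatou's lemma yields (2.5).

Fix $\tilde f$, and put $v=(K\tilde f+Kf_1)/2$ and $B=\{K\tilde f<1/n\}$. Suppose that $Kf\le\Lambda K\tilde f+\Lambda/n$. Then $Kf\le2\Lambda/n$ on $B$, and
$$Kf\le4\Lambda v\ \text{ on }Y\setminus B,\qquad n\int_B\frac{(Kf)^2}{v}\,d\lambda\le4\Lambda,\tag{2.6}$$
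the second inequality by (2.5). In particular, $f\in\mathcal F_v$.

Let $T(X',X'')$ be an $\mathcal F$-valued white noise estimator, at size $n$ and variance $v$, with risk at most $2W(n)$ on $\mathcal F_v$. Here $X'$ and $X''$ are the independent restrictions of $X$ to $Y\setminus B$ and to $B$. By Markov's inequality, $X''$ falls with probability at least $1/2$ in
$$D_f=\{z:\ E_f\|T(X',z)-f\|^2\le4W(n)\}.$$
Let $\xi$ be a simulated copy of the pure noise $\sqrt nZ$ on $B$. By (2.6), the density of the law of $X''$ with respect to the law of $\xi$ has second moment at most $e^{4\Lambda}$. The Cauchy-Schwarz inequality gives $P(\xi\in D_f)\ge e^{-4\Lambda}/4$.

The process $4\Lambda X'$ is a white noise observation on $Y\setminus B$ of size $4\Lambda n$ and variance $4\Lambda v$. By (2.6), Lemma 2.1(a) turns $T(\cdot,z)$ into a Poisson estimator $S(\tilde f,z)$ at size $4\Lambda n$, whose risk at $f$ is at most $4W(n)$ when $z\in D_f$. The estimator does not depend on $f$. It is obtained by applying a fixed unitary map, so it can be chosen jointly measurable in $z$ and the data.

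Now draw independent pairs $(\tilde f_j,\xi_j)$, $j\ge1$, with $\tilde f_j\sim\Pi$ and with $\xi_j$ the corresponding noise. Compute all the $S(\tilde f_j,\xi_j)$ from one Poisson sample of size $4\Lambda n$. Project them onto $\mathcal F$ and round them to a finite $\omega$-net, obtaining points $t_j$. Let $J$ be the first index for which $Kf\le\Lambda K\tilde f_j+\Lambda/n$ and $\xi_j$ lies in the corresponding set $D_f$. Then $J$ is independent of the data, and
$$EJ\le4e^{5\Lambda},\qquad E\|t_J-f\|^2\le8W(n)+2\omega^2 .$$
Apply Lemma 2.2 to an independent sample, with an odd $m\in[13\Lambda,15\Lambda]$. Since $EJ^{12/m}\le(EJ)^{12/m}\le4e^5$, the resulting risk is at most $CW(n)$. The total size used is at most $19\Lambda n$. ∎

The following lemma verifies (2.4) when the intensities are made of simple pieces. Its first step is a familiar leave-one-out argument (cf. [9]).

**Lemma 2.4.** *Let $K\mathcal F$ be totally bounded in the supremum norm, let $N\ge2$, and let $0<\eta\le b\sqrt N/n$. Suppose that every $g\in K\mathcal F$ is assigned functions $g^1,\dots,g^N$, its pieces, with $g\le\max_ig^i+\eta$. Say that a list $g_1,\dots,g_k$ dominates $g^i$ if $g^i\le2(g_1+\dots+g_k)+\eta$. Assume that, for each $i$, every finite subset of $K\mathcal F$ contains a list of at most $D$ distinct members that dominates the $i$-th pieces of all its members. Then (2.4) holds for all $\Lambda\ge C\sqrt{N\log N}$, where $C$ depends only on $b$ and $D$.*

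*Proof.* Let $\mathcal G\subset K\mathcal F$ be a finite $\eta$-net in the supremum norm. Draw $g_0,\dots,g_L$ independently from any distribution on $\mathcal G$. For each $i$, at most $D$ of these functions have an $i$-th piece that is not dominated by the other $L$. By exchangeability, the expected number of pieces of $g_0$ not dominated by $g_1,\dots,g_L$ is at most $DN/L$.

The minimax theorem for finite games now provides a random list of length $L$ for which the same bound holds for every fixed $g\in\mathcal G$. With probability at least $1/2$, this list leaves at most $k=\lceil2DN/L\rceil$ pieces of $g$ undominated.

For each $i$, fix a list of at most $D$ members that dominates all the $i$-th pieces in $\mathcal G$. Draw $k$ indices independently and uniformly, and append their lists. With overall probability at least $N^{-k}/2$, the extended list dominates all the pieces of $g$. Its average $\tilde g$ belongs to $K\mathcal F$, and then
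$$Kf\le2(L+Dk)\tilde g+3\eta$$
whenever $Kf$ is within $\eta$ of $g$. For $L=\lceil\sqrt{N\log N}\rceil$, the numbers $L+Dk$, $k\log N$ and $n\eta$ are all $O(\sqrt{N\log N})$. ∎

All our examples come from one polytope. Its vertices form a random code with the standard list recovery property (cf. [19]).

**Lemma 2.5.** *Let $q\ge3$, $N=q^2$, $0<\varepsilon\le1/2$ and $\varepsilon q\ge100\log q$. There is a polytope $\mathcal S\subset[0,1]^N$, whose vertices are binary vectors with $q$ ones, with the following properties in the Euclidean norm.*

(a) *If independent Poisson counts with means $cx_i/q$ are observed and $c\le\varepsilon q/(16\log q)$, then every estimator satisfies $P_x(\|\hat x-x\|^2>q/8)\ge2/3$ for some $x\in\mathcal S$.*

(b) *Let $x^0\in\mathcal S$ be known and $c>0$. If $x+\xi$ is observed, where $\xi$ is centred Gaussian with covariance at most $(q/c)\operatorname{diag}(x^0_i+1/q)$, then some estimator satisfies*
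$$\sup_{x\in\mathcal S}E\|\hat x-x\|^2\le q\min\Big\{1,\ \varepsilon+12\sqrt{\frac{\log q}{c}},\ \frac{2q}c\Big\}.$$

*Proof.* Arrange the coordinates in a $q\times q$ array. Draw $M=\lfloor e^{\varepsilon q/2}\rfloor$ independent binary words, each with a single one placed uniformly and independently in every row. Call a word *heavy* for a set $B$ of coordinates if it has at least $\varepsilon q$ ones in $B$.

If $|B|\le\varepsilon q^2/8$, Chernoff's bound shows that a word is heavy with probability at most $(e/8)^{\varepsilon q}\le e^{-\varepsilon q}$. The probability that some such $B$ has $N$ heavy words is at most $2^NM^Ne^{-\varepsilon qN}<1$. We can therefore fix the words so that every such $B$ has fewer than $N$ heavy words, counted with multiplicity. Let $\mathcal S$ be their convex hull.

(a) Two words in a ball of radius $\sqrt{q/8}$ share at least $3q/4$ ones. Taking $B$ to be the support of one of them shows that the ball contains fewer than $N$ words. For each word, the Kullback-Leibler divergence of the counts from counts with constant means $c/q^2$ equals $c\log q$. For a uniformly chosen word, Fano's inequality for lists gives
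$$P(\|\hat x-x\|^2\le q/8)\le\frac{c\log q+\log2}{\log(M/N)}\le\frac13 .$$

(b) The first and third bounds are attained by $\hat x=0$ and $\hat x=x+\xi$. For the second we use a standard least squares bound. Let $\mathcal T$ be the convex hull of $J$ vectors of norm at most $\sqrt q$, and let the noise covariance be at most $\sigma^2I$. The projection $\hat x$ of the observation onto $\mathcal T$ satisfies $\|\hat x-x\|^2\le\|t-x\|^2+2\langle\xi,\hat x-t\rangle$ for all $t\in\mathcal T$. Hence
$$E\|\hat x-x\|^2\le\operatorname{dist}^2(x,\mathcal T)+2\sigma\sqrt{2q\log J}.\tag{2.7}$$

Put $B=\{i:x_i^0>8/(\varepsilon q)\}$, so that $|B|\le\varepsilon q^2/8$. On the coordinates outside $B$, use all the words and $\sigma^2=9/(\varepsilon c)$. Then (2.7) gives the bound $6q/\sqrt c$.

On $B$, use only the heavy words and the origin, with $\sigma^2=2q/c$ and $J\le q^2$. The remaining words have squared norm below $\varepsilon q$ on $B$, so the squared distance in (2.7) is at most $\varepsilon q$. This gives the bound $\varepsilon q+6q\sqrt{(\log q)/c}$. Adding the two bounds proves (b). ∎

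## 3. THE RESULTS

We begin with a direct consequence of Lemma 2.1. Zeros never make a convex problem easier than predicted, and they are harmless when a multiple of one intensity dominates the class.

**Theorem 3.1.** *For all $n$, $R(n)\ge W(n)/3$. If $Kf\le MKf_0$ for some $f_0\in\mathcal F$, some $M\ge1$ and all $f\in\mathcal F$, then $R(n)\le MW(n,Kf_0)$.*

*Proof.* Let $f_0\in\mathcal F$ and $v=Kf_0$. Choose $t\in(0,1)$ with $t^2=1-t$, so that $t^2>1/3$. On $f_0+t(\mathcal F_v-f_0)$ all intensities are at least $(1-t)v$. Lemma 2.1(b) and rescaling give
$$R(n)\ge t^2W(t^2n,(1-t)v)=t^2W(n,v).$$
The second assertion follows from Lemma 2.1(a) with variance $Mv$, and from (2.1). ∎

Without domination, the price is governed by the square root of the dimension.

**Theorem 3.2.** (a) *Suppose that every $Kf$ is within $1/n$, in the supremum norm, of a fixed subspace of $L^1(\lambda)$ of dimension $N\ge1$. Then $R(n\sqrt N)\le CW(n)$, with an absolute constant $C$.*

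(b) *For every $A\ge1$ there is $c_A>0$ such that, for all large $N$, some problem with $|Y|\le N$ and some $n$ satisfy*
$$R\big(c_An\sqrt N/\log^2N\big)\ge A\,W(n)>0 .$$

*Proof.* (a) We use the homothety argument of Blum and Kalai [3] for universal portfolios. Let $\mathcal P$ consist of the functions $p+1/n$, where $p$ belongs to the subspace and is within $1/n$ of some $Kf$. It is a bounded convex set of nonnegative functions, of dimension at most $N$.

Given $f$, choose $h\in\mathcal P$ with $Kf\le h$, and put $L=2\sqrt N$. A uniformly distributed $\tilde h\in\mathcal P$ falls in $h/L+(1-1/L)\mathcal P$ with probability at least $(1-1/L)^N\ge e^{-\sqrt N}$. In that case $h\le L\tilde h$.

Each relative interior point $h'$ of $\mathcal P$ has a neighbourhood on which $2h'-\tilde h\in\mathcal P$, and hence $\tilde h\le2h'$. Countably many such neighbourhoods cover the relative interior. Round $\tilde h$ to the centre $h'$ of the first one that contains it, and choose $\tilde f$, depending only on $h'$, with $h'\le K\tilde f+2/n$. Then $Kf\le2LK\tilde f+4L/n$ with probability at least $e^{-\sqrt N}$. Proposition 2.3 applies with $\Lambda=8\sqrt N$ and $A=8$.

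(b) Take $q=\lfloor\sqrt N\rfloor$, $\varepsilon=1/(24A)$ and $\mathcal F=\mathcal S$. Let $\lambda$ be uniform on $q^2$ points, and let $Kx=qx$. Lemma 2.5(b) gives $W(n)\le2\varepsilon q$ for $n=144\varepsilon^{-2}\log q$. Lemma 2.5(a) gives $R(n')\ge q/12$ for $n'=\varepsilon q/(16\log q)$. Finally, $W(n)>0$ by Lemma 2.2. ∎

For smooth intensities, the square root law becomes a statement about exponents.

**Theorem 3.3.** *Let $\lambda$ be Lebesgue measure on $Y=[0,1]^d$, let $s>0$, and put*
$$\gamma=\frac{2s+d}{2s+2d}.$$

(a) *If $K\mathcal F$ is bounded in the Hölder space $C^s(Y)$, then*
$$R\big(n^{1/\gamma}\sqrt{\log n}\big)\le CW(n),\qquad n\ge16,$$
*where $C$ depends only on $s$, $d$ and the Hölder bound. In particular, $W(n)=O(n^{-\beta})$ implies $R(n)\le n^{-\gamma\beta+o(1)}$.*

(b) *For every $\gamma'>\gamma$ there are $\beta>0$ and a problem, not depending on $n$, in which $K\mathcal F$ is bounded in $C^s(Y)$, $W(n)=O(n^{-\beta})$, and $R(n)\ge n^{-\gamma'\beta}$ for all large $n$.*

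*Proof.* (a) Divide $Y$ into $N\asymp n^{2d/(2s+d)}$ equal cubes, $N\ge2$. Let $g^i$ equal $g$ on the $i$-th cube and zero elsewhere. On that cube, $g$ is within $\delta=CN^{-s/d}$ of a polynomial $p_g$ of degree less than $s$. Let $D$ be the dimension of the space of such polynomials.

Given finitely many $g$, choose among their polynomials a basis of the span with the largest absolute determinant. By Cramer's rule, every $p_g$ is a combination of the chosen polynomials $p_{g'}$ with coefficients in $[-1,1]$. Since $|p_{g'}|\le g'+\delta$ on the cube,
$$g^i\le\sum_{g'}g'+(D+1)\delta .$$
Also $n\delta\asymp\sqrt N$. Lemma 2.4 gives (2.4) with $\Lambda=Cn^{d/(2s+d)}\sqrt{\log n}$, and Proposition 2.3 proves the claim.

(b) Put $b=(2s+d)/d$, so that $\gamma=b/(b+1)$. Choose $\theta\in(0,1)$ with $b/(b+1-\theta)<\gamma'$, and set $\beta=\theta/(1+\theta)<1/2$. For all $j$ from a sufficiently large one on, let $\mathcal S_j$ be the polytope of Lemma 2.5 with $q_j=2^{jd}$ and $\varepsilon_j=q_j^{-\theta}$.

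Place disjoint cubes of sides $j^{-2}$ in $Y$. Divide the $j$-th into $q_j^2$ cells $y_{ji}+h_j[0,1]^d$, where $h_j=j^{-2}4^{-j}$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)^d$, and put
$$n_j=\Big(q_jh_j^{s+d}\int\chi\Big)^{-1}=q_j^{\,b+o(1)},\qquad\delta_j^2=j^{-3}n_j^{-\beta}.$$
Let $\mathcal F\subset\ell^2$ consist of the sequences $f=(\delta_jq_j^{-1/2}x^{(j)})_j$ with $x^{(j)}\in\mathcal S_j$, and set
$$(Kf)(y)=\sum_j\sum_ix_i^{(j)}h_j^s\,\chi\Big(\frac{y-y_{ji}}{h_j}\Big).$$
The set $\mathcal F$ is compact and convex, and $K$ is continuous and affine. The bumps have disjoint supports, so $K\mathcal F$ is bounded in $C^s$. In both models, the cell totals in the $j$-th cube are, after scaling, as in Lemma 2.5 with $c=n/n_j$.

We have $\varepsilon_j\le c^{-\beta}$ for $c\le q_j^{1+\theta}$, and $q_j/c\le c^{-\beta}$ for $c\ge q_j^{1+\theta}$. Thus the minimum in Lemma 2.5(b) is at most $C\sqrt j\,c^{-\beta}$ for all $c>0$. Estimating the blocks separately gives
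$$W(n)\le C\sum_j\delta_j^2\sqrt j\,(n/n_j)^{-\beta}\le Cn^{-\beta}.$$

For the Poisson model, fix all blocks but the $j$-th. The cell counts are then sufficient, and Lemma 2.5(a) gives $R(n)\ge\delta_j^2/12=q_j^{-b\beta+o(1)}$ whenever
$$n\le\frac{n_jq_j^{1-\theta}}{16\log q_j}=q_j^{\,b+1-\theta+o(1)}.$$
The smallest such $j$ yields $R(n)\ge n^{-\beta b/(b+1-\theta)-o(1)}$, which proves the claim. ∎

In the SLW problem, the intensities are monotone when $f\ge0$. This rules out a change of exponent, but not a logarithmic price.

**Theorem 3.4.** *Let $K$ be the operator (1.1), with the loss measured in $L^2(\mu)$, and put $\ell_n=\sqrt{\log n\log\log n}$.*

(a) *For every compact convex $\mathcal F\subset\{0\le f\le M\}$ and all $n\ge16$,*
$$R(n\ell_n)\le CW(n),\qquad W(n)/3\le R(n)\le C\ell_nW(n),$$
*where $C$ depends only on $M$.*

(b) *For every $A\ge1$ there is $c_A>0$ such that, for each large $n$, some compact convex $\mathcal F\subset\{0\le f\le1\}$ satisfies*
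$$R\Big(\frac{c_A\,n\sqrt{\log n}}{(\log\log n)^{5/2}}\Big)\ge A\,W(n)>0 .$$

*Proof.* (a) The intensities are nonincreasing, uniformly Lipschitz and bounded by $M$. With $N=\lceil\log_2n\rceil$ and $\eta=M2^{-N}$, define
$$g^i=2^{1-i}M\,\mathbf 1\{g>2^{-i}M\},\qquad i=1,\dots,N .$$
Then $g\le\max_ig^i+\eta$. The level sets are intervals starting at zero. In any finite family, the member $g'$ with the largest $i$-th level set therefore satisfies $g^i\le2g'$ for all members $g$. Lemma 2.4, with $D=1$, gives (2.4) with $\Lambda=C\ell_n$. Apply Proposition 2.3 with $A=C$ and with $A=\Lambda$, and Theorem 3.1.

(b) Use the squared length $t$ as the variable. Both $\mu$ and $\lambda$ become $dt/2$, and $Kf(t)=\int_t^1f(u)\,du$. Let $q$ be the largest integer with $q^{4q^2}\le\sqrt n$, so that $q\asymp\sqrt{\log n/\log\log n}$. Put
$$N=q^2,\qquad Q=q^4,\qquad\varepsilon=\frac1{64A},\qquad c=288\varepsilon^{-2}\log q,$$
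$$\alpha=\frac c{qn},\qquad t_0=\sqrt{\alpha/Q},\qquad t_i=t_0Q^i .$$
For large $n$, $t_N\le1$. Divide $[0,t_0]$ into equal intervals $J_1,\dots,J_N$, and define
$$u_i=\tfrac{16}3\,t_i^{-2}\,\mathbf 1_{(t_i/2,\,t_i]},\qquad f_x=\sum_{i=1}^Nx_i(\mathbf 1_{J_i}+\alpha u_i),\qquad\mathcal F=\{f_x:x\in\mathcal S\}.$$
The terms $\mathbf 1_{J_i}$ will carry the loss, and the terms $\alpha u_i$ the observations.

All the supports are disjoint and $\alpha u_i\le16/(3Q)$, so $0\le f_x\le1$ on $\mathcal S$. Put $\kappa=\|\mathbf 1_{J_i}\|^2=t_0/(2N)$. Since $\|\alpha u_i\|^2\le64t_0/(9Q)\le\kappa$,
$$\|f_x-f_{x'}\|^2\le2\kappa\|x-x'\|^2,\qquad x,x'\in\mathbb R^N.\tag{3.1}$$

Each $Ku_i$ is a probability density with respect to $\lambda$. It vanishes beyond $t_i$ and gives mass at most $2/Q$ to $[0,t_{i-1}]$. Let $I_i=(t_{i-1},t_i]$ and $G_{ik}=\int_{I_i}Ku_k\,d\lambda$. The entries of $G-I$ are at most $2/Q$ in modulus, so $\|G^{-1}-I\|\le4/q^2$.

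In the white noise model with variance $Kf_{x^0}$, the vector $(X(I_i)/(n\alpha))_i$ has mean $Gx$ and covariance $(q/c)\operatorname{diag}(Gx^0)$, where $(Gx^0)_i\le x_i^0+2/q^2$. After multiplication by $G^{-1}$, it has mean $x$ and, for large $q$, covariance at most $(2q/c)\operatorname{diag}(x_i^0+1/q)$. Lemma 2.5(b), with $c/2$ in place of $c$, and (3.1) give
$$W(n)\le4\kappa\varepsilon q .$$

Now consider the Poisson experiment of size $n'=nc'/c$, where $c'=\varepsilon q/(16\log q)$. The points due to the terms $\alpha u_i$ can be simulated from independent counts with means $c'x_i/q$. The expected number of all other points is at most $n't_0^2/4=c'/(4qQ)<1/6$.

Given any estimator $\hat f$, let $\hat x_i$ be its average over $J_i$. Then $\|\hat f-f_x\|^2\ge\kappa\|\hat x-x\|^2$. By Lemma 2.5(a), for some $x\in\mathcal S$ this exceeds $\kappa q/8$ with probability at least $2/3-1/6$. Hence
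$$R(n')\ge\kappa q/16\ge A\,W(n),$$
and $W(n)>0$ by Lemma 2.2. Since $n'/n\asymp q/\log^2q\asymp\sqrt{\log n}/(\log\log n)^{5/2}$, the claim follows. ∎

The ellipsoid of [7] and [18] is of the favourable kind. If $C$ is small enough for all its intensities to be nonnegative, its symmetry about $\varphi_0$ gives $Kf\le2K\varphi_0$. Theorem 3.1 then places $R(n)$ between $W(n,K\varphi_0)/3$ and $2W(n,K\varphi_0)$. The information in this white noise model is the form $\int(Kh)^2/K\varphi_0\,d\lambda$, which is what the pairing in [18] controls. The logarithm in Theorem 3.4(b) has a different origin. There, different members of the class put their mass on different scales, and no single variance from the class reflects the Poisson noise of more than a small fraction of them.
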